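# A Sharp Threshold for Learning Bounded-Width Ising Models with an Adversarially Perturbed Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of an Ising model of width $\lambda$ can be hidden by corrupting a fraction of the samples that is exponentially small in $\lambda$. We show that this fragility disappears when the adversary corrupts the model instead. Suppose an arbitrary function is added to the Hamiltonian, changing the local field of each spin by at most $\delta$. We estimate every coupling to within $\delta+\varepsilon$ from $N=e^{O(1+\lambda+\delta)}\varepsilon^{-4}\log n$ samples, in time polynomial in $n$ and $N$. If all edge weights have magnitude at least $\alpha$, this recovers the graph whenever $\delta<\alpha/2$. This threshold is optimal and does not depend on the width. In contrast, node-wise regression can fail at $\delta=e^{-\Omega(\lambda)}$. We also determine the optimal number of errors per neighborhood above the threshold, and the exact threshold for hidden confounders of bounded strength.

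## 1 Introduction

Lindgren et al. [2018] asked whether the graph of an Ising model can be learned robustly. For an adversary who replaces samples, their answer was largely negative. With minimum edge weight $\alpha$ and width $\lambda$, replacing a fraction $\alpha e^{-\Theta(\lambda)}$ of the samples can defeat every algorithm.

Outliers are only one way for a model to be wrong. Data may also contain higher-order interactions, hidden variables or selection bias. These effects touch every sample, and they can put the data at total variation distance $1-o(1)$ from the model. What may remain small is their effect on each individual spin. We therefore let an adversary add any function $V$ to the Hamiltonian, provided that $V$ changes no local field by more than $\delta$.

The standard estimators are exponentially fragile here too. We give a model in which a perturbation of size $e^{-\Omega(\lambda)}$ makes node-wise regression report a false edge of constant weight (Theorem 2). This time the fault lies with the estimators. For models of bounded width, we give one reweighting algorithm that uses $O(\log n)$ samples and has the following guarantees.

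- It estimates each coupling with error $\delta+\varepsilon$, so it recovers the graph when $\delta<\alpha/2$ (Theorem 4). No algorithm can do so when $\delta\ge\alpha/2$ (Theorem 1). The same threshold holds for binary Markov random fields of any fixed order (Theorem 7).
- For larger $\delta$, it recovers each neighborhood with at most $\lfloor 2\delta/\alpha\rfloor$ errors, in time $n^{O(1+\delta/\alpha)}$ (Theorem 5). This number of errors is optimal for algorithms that succeed with high probability. For $\alpha\le 1$ and large enough width, statistical query algorithms need an exponent linear in $\delta/\alpha$ (Theorem 3).
- If the perturbation comes from arbitrary hidden variables that shift each external field by at most $\delta$, it recovers the graph when $\ln\cosh 2\delta<\alpha$ (Theorem 6). This threshold is also optimal.

The algorithm simultaneously tolerates an exponentially small fraction of replaced samples. Its sample size is exponential in the width, which is necessary even without an adversary [Santhanam and Wainwright, 2012]. Below the threshold, its running time for Ising models is $\tilde O(n^3)$, compared with $\tilde O(n^2)$ for the Sparsitron algorithm of Klivans and Meka [2017].

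### 1.1 Related Work

**Ising Models.** Efficient structure learning at all temperatures begins with Bresler [2015]. Vuffray et al. [2016], Klivans and Meka [2017] and Wu et al. [2019] obtain singly exponential dependence on the width by regressing each spin on the others. Gaitonde and Mossel [2023] and Chandrasekaran and Klivans [2024] analyze such regressions beyond bounded width.

**Robust Estimation.** Goel et al. [2019] treat independent failures of coordinates. Prasad et al. [2020] give statistical bounds under Huber contamination, and Diakonikolas et al. [2021] give efficient outlier-robust algorithms under Dobrushin's condition. Boix-Adserà et al. [2021] learn the low-order marginals of misspecified tree models. Hidden variables have been handled under low-rank assumptions for Gaussians [Chandrasekaran et al., 2012] and under ferromagnetism for Ising models [Bresler et al., 2018]. We know of no earlier efficient structure learner for general graphs that tolerates a perturbation of the Hamiltonian whose size is independent of the width.

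**Misspecification and Balancing.** The closest work in spirit is Amortila et al. [2024]. They show that least squares amplifies sup-norm misspecification under covariate shift. They avoid this, up to a constant factor, by a procedure that they note does not appear to be tractable. Our target is narrower, since we estimate individual coefficients, and for this target we obtain an efficient algorithm with the optimal constant.

Bounded perturbations of log-odds are standard in sensitivity analysis [Rosenbaum, 1987]. The quantity in Theorem 6 corresponds to the formula of Rosenbaum and Silber [2009] for a single confounder.

Our algorithm combines several known ideas:

- the exponential weights of interaction screening [Vuffray et al., 2016] and entropy balancing [Hainmueller, 2012];
- the potential argument of boosting [Freund and Schapire, 1997];
- trimming of points with poor overlap [Crump et al., 2009];
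- tests that depend on the current hypothesis, as in multicalibration [Hébert-Johnson et al., 2018, Gopalan et al., 2022].

## 2 Problem Setup

An Ising model on $\{-1,1\}^n$ is the distribution proportional to $e^{H}$, where

$$H(x)=\sum_{i<j}A_{ij}x_ix_j+\sum_i\theta_ix_i$$

and $A$ is symmetric with zero diagonal. Its edges are the pairs with $A_{ij}\neq0$. We use the two usual assumptions.

**A1:** Every edge has $|A_{ij}|\ge\alpha$.

**A2:** The width $\max_i\big(|\theta_i|+\sum_j|A_{ij}|\big)$ is at most $\lambda$.

The number of *errors* in an estimated neighborhood is the size of its symmetric difference with the true one. For a function $f$ on the cube, write $\partial_if(x)=\frac12\big(f(x^{i\to+1})-f(x^{i\to-1})\big)$. Thus $\partial_iH$ is the local field of spin $i$.

**Definition ($\delta$-perturbation).** Let $P\propto e^{H+V}$ for a function $V:\{-1,1\}^n\to\mathbb R$, and put $\delta_i=\|\partial_iV\|_\infty$. We call $P$ a $\delta$-perturbation of $H$ if $\delta_i\le\delta$ for all $i$.

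Equivalently, the conditional log-odds of each spin under $P$ are within $2\delta$ of those under the model. The function $V$ may have any degree and any computational complexity. Selection bias is a special case. If a draw $x$ is kept with an arbitrary probability $s(x)\in[1-\zeta,1]$, then $V=\ln s$ and $\delta=\frac12\ln\frac1{1-\zeta}$.

**Definition ($\delta$-confounding).** We call $P$ a $\delta$-confounding of $H$ if $P(x)\propto\sum_b\nu(b)\,e^{H(x)+b\cdot x}$ for a finitely supported positive measure $\nu$ on $[-\delta,\delta]^n$.

This covers any number of hidden spins with arbitrary interactions among themselves, provided each observed spin has total absolute coupling at most $\delta$ to them. A $\delta$-confounding is a $\delta$-perturbation.

**Definition ($\eta$-corrupted samples).** After $N$ independent draws from $P$, an adversary inspects all of them and replaces at most $\eta N$.

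For $S\subseteq[n]$, define the *overlap*

$$\kappa_S=\sum_{y}\ \min_{a\in\{-1,1\}^S}P(x_S=a,\ x_{S^c}=y).$$

In a $\delta$-perturbation of a model of width $\lambda$, each spin takes each value with probability at least $\frac12e^{-2(\lambda+\delta)}$ given all the other spins, and hence given any subset of them. The chain rule gives

$$\kappa_S\ge\big(\tfrac12e^{-2(\lambda+\delta)}\big)^{|S|}.\tag{1}$$

Throughout, $C$ and $c$ denote positive absolute constants, and $\varepsilon,\rho\in(0,1)$. Algorithms are given the numerical bounds that appear in their hypotheses.

## 3 Inachievability Results

All three lower bounds hold with $\eta=0$.

**Theorem 1.** *Let $k\ge1$, $n\ge2k$ and $\delta\ge k\alpha/2$. For every algorithm and every sample size, there is a $\delta$-perturbation of a model satisfying A1 and A2 with $\lambda=k\alpha$ on which the algorithm makes at least $k$ errors in one neighborhood, with probability at least $2^{-k}$.*

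*Proof.* Fix a vertex $0$. Among the other vertices choose $\lfloor k/2\rfloor$ disjoint triples, and one extra vertex if $k$ is odd. Let $\mathcal U$ consist of the $2^k$ subsets of the chosen vertices that meet each triple in an even number of points. Members of $\mathcal U$ have size at most $k$ and pairwise Hamming distance at most $k$.

Every subset of a triple is at distance at least $2$ from some even subset. Hence every vertex set is at distance at least $k$ from some member of $\mathcal U$.

Put $\ell_U=\alpha\sum_{j\in U}x_j$ and $g=\frac12(\max_U\ell_U+\min_U\ell_U)$. Then $V_U=x_0(g-\ell_U)$ is bounded by $k\alpha/2\le\delta$, and therefore so is each $\partial_jV_U$. The single distribution $P\propto e^{x_0g}$ is thus a $\delta$-perturbation of $H_U=x_0\ell_U$ for every $U\in\mathcal U$. Each possible output has at least $k$ errors for one of these $2^k$ models. □

For $k=1$, the two models are an edge of weight $\alpha$ and a non-edge, with perturbations $\mp\frac\alpha2x_0x_1$. This pair has three further consequences.

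- Taking $\alpha=2\delta$ shows that no estimator of a coupling can guarantee error below $\delta$.
- Both perturbations arise from selection bias with $\zeta=1-e^{-\alpha}$.
- Both arise from $\delta$-confounding when $\ln\cosh2\delta\ge\alpha$. To see this, choose $\delta'\le\delta$ with $\ln\cosh 2\delta'=\alpha$. Then $\sum_{h=\pm1}e^{\delta'h(x_0\pm x_1)}\propto e^{\pm\alpha x_0x_1/2}$.

Next we consider node-wise regression. It fits an affine function $f$ of the other spins to $x_0$ and reads the couplings from the coefficients of $f$. The losses in use are the squared loss $(x_0-\tanh f)^2$, the logistic loss $\ln(1+e^{-2x_0f})$, and the screening loss $e^{-x_0f}$.

**Theorem 2.** *For every large $L$ there is a model on $5L+2$ spins in which $x_0$ is isolated, satisfying A1 with $\alpha=1/2$ and A2 with $\lambda=CL$. It has a $2^{-L}$-perturbation $P$ with the following property. For any of the three losses, suppose the expected loss of an affine $f$ under $P$ is at most $2^{-10L}$ above the minimum over affine functions with coefficient $\ell_1$ norm at most $\lambda$. Then $f$ has a coefficient of at least $0.49$ on some spin.*

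Our last lower bound is computational. A statistical query algorithm with tolerance $\tau$ accesses $P$ only through expectations of $[-1,1]$-valued functions, each answered to within $\tau$.

**Theorem 3.** *Let $\alpha\le1$, let $d>k\ge1$ and $n\ge2d^2$ be integers, and let $\delta=(k+1)\alpha$. Consider $\delta$-perturbations of models on $n+1$ spins, of width at most $2\alpha d+\ln(8d/\alpha)$, whose edges have weight $\alpha$ and join vertex $0$ to $d$ other vertices. Suppose a statistical query algorithm finds the neighborhood of $0$ with fewer than $d-k$ errors, with probability at least $1/2$ on each such input. Then it needs at least $\tau^2\big(\frac12(n/2d)^{\delta/\alpha}-1\big)$ queries.*

Theorems 2 and 3 are proved in Section 5.

## 4 Achievable Results

Our main theorem matches the case $k=1$ of Theorem 1.

**Theorem 4.** *Let $H$ satisfy A2, and suppose we receive $N$ $\eta$-corrupted samples from $P\propto e^{H+V}$.*

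*(a) Let $V$ be arbitrary, let $\kappa_{\{i,j\}}\ge\kappa>0$, and put $\lambda'=\lambda+\ln(1/\kappa)$. Suppose that*

$$N\ge C\lambda'^4\kappa^{-6}\varepsilon^{-4}\log(n/\rho),\qquad \eta\le c\,\varepsilon\kappa^2/\lambda'.$$

*Then in time $O(nN^{3/2})$ we can compute $\hat A_{ij}$ such that, with probability $1-\rho$,*

$$|\hat A_{ij}-A_{ij}|\le\min\{\delta_i,\delta_j\}+\varepsilon.$$

*(b) Let $P$ be a $\delta$-perturbation. Suppose that the following holds with $s=1$:*

$$N\ge e^{Cs(1+\lambda+\delta)}\varepsilon^{-4}\log(n/\rho),\qquad\eta\le\varepsilon\,e^{-Cs(1+\lambda+\delta)}.\tag{2}$$

*Then in time $O(n^3N^{3/2})$ we can estimate all couplings to within $\delta+\varepsilon$, with probability $1-\rho$. If A1 holds and $\delta+\varepsilon<\alpha/2$, the pairs with $|\hat A_{ij}|>\alpha/2$ are exactly the edges.*

In particular, the exact threshold for selection bias is $\zeta=1-e^{-\alpha}$.

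The theorem also applies to the setting of Lindgren et al. [2018], where $V=0$. There part (b) tolerates a corruption rate linear in $\alpha$, as in their lower bound, whereas their upper bound is quadratic. Part (a) shows that exponential dependence on the width can arise only at pairs with exponentially small overlap.

The next three theorems use the same algorithm.

**Theorem 5.** *Let $P$ be a $\delta$-perturbation of a model satisfying A1 and A2. Let $k\ge0$ be an integer with $\delta+\varepsilon<(k+1)\alpha/2$, and assume (2) with $s=k+1$. In time $\mathrm{poly}(n^{k+1},N)$ we can find every neighborhood with at most $k$ errors, with probability $1-\rho$.*

**Theorem 6.** *Let $P$ be a $\delta$-confounding of a model satisfying A2, and assume (2) with $s=1$. With probability $1-\rho$, the estimates of Theorem 4(b) satisfy*

$$\max_{i\neq j}|\hat A_{ij}-A_{ij}|\le\tfrac12\ln\cosh2\delta+\varepsilon.$$

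*Under A1, they recover the graph if $\ln\cosh2\delta+2\varepsilon<\alpha$.*

For small $\alpha$, this allows confounders of strength about $\sqrt{\alpha/2}$, far stronger than the edges being sought.

For higher-order models, write $x_I=\prod_{i\in I}x_i$ and $H=\sum_{|I|\le t}A_Ix_I$. The width is $\max_i\sum_{I\ni i}|A_I|$. A *hyperedge* is a set $I$ with $A_I\ne0$, and two vertices are adjacent if they lie in a common hyperedge. The definition of a perturbation and the bound (1) are unchanged.

**Theorem 7.** *Let $H$ have order $t$ and width at most $\lambda$, with $|A_I|\ge\alpha$ for every inclusion-maximal hyperedge of size at least two. Let $P$ be a $\delta$-perturbation with $\delta+\varepsilon<\alpha/2$, and assume (2) with $s=t$. In time $\mathrm{poly}(n^t,N)$ we can recover the graph, with probability $1-\rho$.*

### 4.1 Robustness of the Balancing Algorithm

To study a small set $S$ of spins, we split the samples into cells according to the value of $x_S$. We then reweight the cells until the other spins, and the log-weights themselves, have nearly the same means in every cell. The average log-weights give our estimate of the Hamiltonian on $S$.

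We describe the procedure abstractly. Let $P$ be a distribution of a pair $(z,y)$ on a finite set $\Omega\times Y$, with $|\Omega|=K\ge2$ and $\sum_y\min_aP(a,y)\ge\kappa>0$. Let $\phi=(\phi_1,\dots,\phi_D):Y\to[-1,1]^D$ be features with $\phi_1\equiv1$. Given $\Lambda>0$, set

$$M=\frac2\kappa,\qquad B=K\ln M,\qquad\gamma=\frac{\varepsilon\kappa}{72(\Lambda+B)}.$$

The algorithm maintains functions $w_a:Y\to\mathbb R$ for $a\in\Omega$, and a set $R\subseteq Y$. These define the weights $\omega(a,y)=\mathbf 1_R(y)e^{-w_a(y)}$. The *tests* are the $D$ features together with the $K$ current functions $\mathbf 1_Rw_a/B$. For a test $f$, let

$$q(a,f)=\mathrm E_P\big[\omega(z,y)\,\mathbf 1\{z=a\}\,f(y)\big],$$

and let $\hat q(a,f)$ be the corresponding average over the corrupted samples.

**Algorithm 1 (Balance).**

1. Set $w_a\equiv0$ for all $a$, and $R=Y$.
2. While some cells $a,b$ and some test $f$ satisfy $\hat q(a,f)-\hat q(b,f)>2\gamma$, for at most $T=\lfloor4/\gamma^2\rfloor+1$ rounds:
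   - *Reweight:* simultaneously set $w_a\leftarrow w_a+\frac\gamma2f$ and $w_b\leftarrow w_b-\frac\gamma2f$.
   - *Trim:* delete from $R$ every $y$ with $\min_{a'}w_{a'}(y)<-\ln M$.
3. Fix a cell $a_0$ and put $\langle f\rangle=\hat q(a_0,f)/\hat q(a_0,1)$. Return $\hat h(a)=B\langle\mathbf 1_Rw_a/B\rangle$ for $a\in\Omega$, and $\mu_l=\langle\phi_l\rangle$ for $l\le D$.

Only the values at the sample points need to be stored. The following lemma says that every linear inequality obeyed by the conditional log-odds is inherited by the output.

**Lemma 8.** *Suppose $N\ge C\kappa^{-2}\gamma^{-4}\log(KD/\rho)$ and $\eta\le\gamma\kappa/16$. Then Algorithm 1 uses $O((D+K)N^{3/2})$ arithmetic operations, and with probability $1-\rho$ the following holds. For all $a,b\in\Omega$, all $r\in\mathbb R$ and all $v\in\mathbb R^D$ with $\|v\|_1\le\Lambda$,*

$$P(a,y)\ge e^{v\cdot\phi(y)-r}P(b,y)\ \text{ for all }y\quad\Longrightarrow\quad\hat h(a)-\hat h(b)\ge v\cdot\mu-r-\varepsilon.$$

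The perturbation will enter only through $r$, which passes from hypothesis to conclusion unchanged. Poor conditioning affects only the cost of making $\varepsilon$ small.

The proof uses the data only through the bound $|\hat q-q|\le\gamma/2$. Our algorithms are therefore statistical query algorithms with tolerance independent of $n$, and Theorem 3 applies to them. Lemma 8 and Theorems 4–7 are proved in Section 6.

# Appendix

## 5 Proofs of Theorems 2 and 3

In this section $z_v=(1+x_v)/2\in\{0,1\}$.

### Proof of Theorem 2

We build a model whose ground states satisfy a linear relation up to an exponentially small error. The perturbation supplies exactly that error.

**The model.** Besides $x_0$, take vertices $p_0,\dots,p_L$, and $q_j,q_j',r_j,r_j'$ for $0\le j<L$. The *patterns* are the sets

$$\{p_j,q_j,q_j'\},\quad\{q_j,r_j\},\quad\{q_j',r_j'\},\quad\{r_j,p_{j+1}\},\quad\{r_j',p_{j+1}\}\qquad(0\le j<L).$$

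Two patterns share at most one vertex. Three vertices that pairwise share a pattern form a pattern. Each vertex lies in at most three patterns, of which at most one is a triple.

For a pattern $G\ni v$, let $s_{v,G}$ be the average of $z$ over $G\setminus\{v\}$. Define

$$e_v=z_v\Big(1-\sum_{G\ni v}s_{v,G}\Big)+6\sum_{\{G,G'\}}s_{v,G}\,s_{v,G'},$$

where the last sum is over pairs of distinct patterns through $v$. For $v=p_L$, omit the first term.

If two of the $s_{v,G}$ are nonzero, then $e_v\ge-2+3=1$. Otherwise $e_v\in\{0,\frac12,1\}$. So $E=\sum_ve_v$ is a quadratic polynomial whose values are $0$ or at least $\frac12$. Let $H=-30L\,E$. Each variable occurs in $O(1)$ terms, so the width is $O(L)$. The nonzero couplings have magnitude $\Omega(L)$, so A1 holds.

**Ground states.** Call $z$ a ground state if $E(z)=0$. In a ground state, every occupied vertex other than $p_L$ lies in exactly one fully occupied pattern, and $p_L$ lies in at most one. The support of $z$ is therefore a disjoint union of patterns and possibly the singleton $\{p_L\}$. The singleton is present exactly when $z_{p_L}(1-z_{r_{L-1}}-z_{r'_{L-1}})=1$, and otherwise this expression is $0$.

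Conversely, the intersection properties above show that the indicators of $\emptyset$, of $\{p_L\}$, and of each single pattern are ground states.

**The perturbation.** Define

$$u(p_j)=(-\tfrac12)^j,\qquad u(q_j)=u(q_j')=-\tfrac12u(p_j),\qquad u(r_j)=u(r_j')=\tfrac12u(p_j).$$

Then $u$ sums to zero on every pattern, and $\|u\|_1\le6$. On all ground states, the affine function $f^*=u\cdot z$ therefore agrees with

$$g=(-\tfrac12)^L\,z_{p_L}\big(1-z_{r_{L-1}}-z_{r'_{L-1}}\big).$$

Let $V=x_0g$. Since $|V|\le2^{-L}$, this is a $2^{-L}$-perturbation. Under $P$ we have $\mathrm E[x_0\mid z]=\tanh g$, and $z$ has law proportional to $e^{H}\cosh g$. Each ground state thus has probability at least $2^{-5L-2}$. All other states together have probability at most $2^{5L+2}e^{-15L}=O(2^{-10L})$.

**The regression.** Given $z$, each loss is minimized by predicting $g$. The conditional excess loss of predicting $f$ is at least $\frac14(\tanh f-\tanh g)^2$. This is immediate for the squared loss and follows from Pinsker's inequality for the logistic loss. For the screening loss, the excess equals $(\cosh(f-g)-1)/\cosh g\ge\frac14(f-g)^2$.

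The function $f^*$ has coefficient norm at most $6$ in the spins, and it equals $g$ on ground states. Its expected excess loss is therefore $O(2^{-10L})$, and so is that of any $f$ in the theorem. On every ground state we get $(\tanh f-\tanh g)^2=O(2^{-5L})$, and hence $|f-f^*|=O(2^{-2L})$.

Write $f-f^*=c_0+\sum_vc_vz_v$. Evaluating at the ground states listed above shows that $c_{p_L}$, and the sum of the $c_v$ over each pattern, are $O(2^{-2L})$. Combining the five patterns of level $j$ with signs $+,-,-,+,+$ gives $c_{p_j}+2c_{p_{j+1}}=O(2^{-2L})$. Hence $c_{p_0}=O(2^{-L})$, and the coefficient of $x_{p_0}$ in $f$ is $\frac12\pm O(2^{-L})$. □

### Proof of Theorem 3

We match moments on a hidden set of coordinates, as in Diakonikolas et al. [2022], and then use the orthogonality argument of Blum et al. [1994].

**Moment matching.** Let $P_0$ be the product measure in which $x_0$ is uniform and each of $z_1,\dots,z_n$ equals $1$ with odds $o=\alpha/(8d)$. Let $\pi$ be the law of a sum of $d$ of the $z_j$. Let $L_0,\dots,L_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$. Define

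$$F(s)=\tanh\big(2\alpha(s-k)\big)\quad(s>k),\qquad F(r)=-\sum_{s>k}\frac{\pi(s)}{\pi(r)}F(s)L_r(s)\quad(r\le k).$$

By construction, $F$ is orthogonal under $\pi$ to each $L_r$, and so to every polynomial of degree at most $k$. For $s>k\ge r$,

$$|L_r(s)|=\binom sr\binom{s-r-1}{k-r}\le\binom sr2^{s-r-1},\qquad\frac{\pi(s)}{\pi(r)}\binom sr=\binom{d-r}{s-r}o^{s-r}.$$

Therefore $|F(r)|\le\frac12(e^{2do}-1)\le\alpha/4$. It follows that $g=\operatorname{artanh}F$ has the form $g(s)=2\alpha(s-k)_++e(s)$ with $|e(s)|\le\alpha/2$.

**The models.** For $U\subseteq[n]$ of size $d$, put $s=\sum_{j\in U}z_j$, $\psi_U=x_0F(s)$ and $P_U=(1+\psi_U)P_0$. Since $1+x_0\tanh g=e^{x_0g}/\cosh g$, we have $P_U\propto e^{H+V}$ with

$$H=\alpha x_0(2s-k)+\tfrac12\ln o\sum_{j=1}^nx_j,\qquad V=x_0\big(\alpha k-2\alpha\min\{s,k\}+e(s)\big)-\ln\cosh g(s).$$

The model $H$ has the stated edges and width, and $|\partial_0V|\le k\alpha+\alpha/2$. When $s$ increases by one, exactly one of $\min\{s,k\}$ and $(s-k)_+$ changes, and $e$ changes by at most $\alpha$. Since $\ln\cosh$ is 1-Lipschitz, $V$ changes by at most $4\alpha$. So $|\partial_jV|\le2\alpha$ for $j\ge1$, and $P_U$ is a $(k+1)\alpha$-perturbation.

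**Orthogonality.** For $J\subseteq U$ with $|J|\le k$, the quantity $\mathrm E_{P_0}[\prod_{j\in J}z_j\mid s]=\binom s{|J|}/\binom d{|J|}$ is a polynomial in $s$ of degree at most $k$. Thus $F(s)$ has conditional mean zero given any set of at most $k$ coordinates. Conditioning on the coordinates in $U\cap U'$ shows that $\mathrm E_{P_0}[\psi_U\psi_{U'}]=0$ whenever $|U\cap U'|\le k$.

Choose a prime $p\in[n/2d,\,n/d]$, so that $p\ge d$, and embed $[d]\times\mathbb F_p$ in $[n]$. The graphs over $[d]$ of the polynomials of degree at most $k$ give $p^{k+1}$ sets $U$, with pairwise intersections of size at most $k$.

**Counting queries.** For a query $f$, we have $\mathrm E_{P_U}f-\mathrm E_{P_0}f=\mathrm E_{P_0}[f\psi_U]$. By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ of our sets.

Let the oracle answer $\mathrm E_{P_0}f$ whenever that is allowed, and fix the randomness of an algorithm making at most $Q$ queries. Its output is the same for all but $Q\tau^{-2}$ sets. The sets are at pairwise distance at least $2(d-k)$, so this output is acceptable for at most one of them. Success probability $1/2$ forces $Q\tau^{-2}+1\ge p^{k+1}/2$. □

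## 6 Proof of Achievability

### Proof of Lemma 8

**Accuracy of the estimates.** The updates preserve $\sum_aw_a\equiv0$. At the start of each round, $w_a\ge-\ln M$ on $R$ for all $a$. Hence $|w_a|\le B$ on $R$, every test takes values in $[-1,1]$, and $0\le\omega\le M$.

The state $(w,R)$ is determined by the sequence of choices made in step 2, and each round has at most $J=K^2(D+K)$ possible choices. So every function that the algorithm could average belongs to a family of at most $J^{T+2}$ functions with values in $[-M,M]$. This family is fixed before the data are drawn.

By Hoeffding's inequality, all the clean sample averages are within $\gamma/4$ of their expectations, except with probability $2J^{T+2}e^{-N\gamma^2/(32M^2)}\le\rho$. The corruptions move each average by at most $2M\eta\le\gamma/4$. From now on we assume that $|\hat q-q|\le\gamma/2$ throughout the run.

Each round takes $O((D+K)N)$ operations, and $T=O(\sqrt N)$. This gives the running time.

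**Termination.** Let $\Phi=\mathrm E_P\,\omega$, which starts at $1$. Consider a round that uses $(a,b,f)$, and put $g=(\mathbf 1\{z=a\}-\mathbf 1\{z=b\})f$. Then $|g|\le1$ and $\mathrm E_P[\omega g]>\gamma$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, and inductively $\Phi\le1$, the value after reweighting is

$$\mathrm E_P\big[\omega e^{-\gamma g/2}\big]\le\Phi-\frac{\gamma^2}2+\frac{\gamma^2}4=\Phi-\frac{\gamma^2}4.$$

Trimming can only lower $\Phi$. Since $\Phi\ge0$, the loop ends in fewer than $T$ rounds, with $|\hat q(a,f)-\hat q(b,f)|\le2\gamma$ for all $a,b,f$.

**The cells keep their mass.** When a point $y$ is trimmed, one of its weights exceeds $M$, so its removal lowers $\Phi$ by at least $M\min_aP(a,y)$. The total decrease in $\Phi$ is at most $1$. At the end, therefore,

$$\sum_{y\notin R}\min_aP(a,y)\le\frac1M=\frac\kappa2.$$

Since $\sum_aw_a\equiv0$, the AM–GM inequality gives $\sum_ae^{-w_a(y)}\ge K$. Hence

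$$\Phi\ge K\sum_{y\in R}\min_aP(a,y)\ge K\kappa/2.$$

Let $W_a=q(a,1)$, so that $\sum_aW_a=\Phi$. Some $W_a$ is at least $\kappa/2$. All the other $W_b$, and also $\hat q(a_0,1)$, are within $3\gamma$ of it. So all of these numbers are at least $\kappa/4$.

**Balance.** Define distributions on $Y$ by $Q_b(y)=\omega(b,y)P(b,y)/W_b$. For any test $f$, the numerators of $\mathrm E_{Q_b}f=q(b,f)/W_b$ and $\langle f\rangle$ differ by at most $3\gamma$. So do the denominators. Also $|\mathrm E_{Q_b}f|\le1$. Setting $\xi=24\gamma/\kappa=\varepsilon/(3(\Lambda+B))$, we get

$$\big|\mathrm E_{Q_b}f-\langle f\rangle\big|\le\xi,\qquad\Big|\ln\frac{W_a}{W_b}\Big|\le\frac\xi2\qquad\text{for all }a,b,f.\tag{3}$$

**Transfer of the inequality.** Suppose that $P(a,y)\ge e^{v\cdot\phi(y)-r}P(b,y)$ for all $y$. Both cells use the same set $R$, so

$$W_a=\sum_{y\in R}e^{-w_a(y)}P(a,y)\ \ge\ W_b\,\mathrm E_{Q_b}\big[e^{v\cdot\phi-r+w_b-w_a}\big].$$

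By Jensen's inequality and (3),

$$\frac\xi2\ \ge\ \mathrm E_{Q_b}[v\cdot\phi-r+w_b-w_a]\ \ge\ v\cdot\mu-r+\hat h(b)-\hat h(a)-(\Lambda+2B)\xi.$$

Finally, $\kappa\le1/K$ implies $B\ge2$, so $(\Lambda+2B+\frac12)\xi\le\varepsilon$. □

### Applying the lemma to a set of spins

Let $H=\sum_{|I|\le t}A_Ix_I$ have width at most $\lambda$, let $P\propto e^{H+V}$, and let $\kappa_S\ge\kappa$. Run Algorithm 1 with $z=x_S$, $y=x_{S^c}$ and $\Lambda=2\lambda$. As features use the monomials $y_I$ of degree at most $t-1$, and index $\mu$ accordingly. Thus $\mu_\emptyset=1$. Define a function on $\{-1,1\}^S$ by

$$H^\mu(a)=\sum_{I:\,I\cap S\ne\emptyset}A_I\,a_{I\cap S}\,\mu_{I\setminus S}.$$

**Lemma 9.** *On the event of Lemma 8, $\|\partial_i\hat h-\partial_iH^\mu\|_\infty\le\delta_i+\varepsilon$ for every $i\in S$. Consequently $\hat A_S=2^{-|S|}\sum_aa_S\,\hat h(a)$, where $a_S=\prod_{i\in S}a_i$, satisfies*

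$$\Big|\hat A_S-\sum_{I\supseteq S}A_I\,\mu_{I\setminus S}\Big|\le\min_{i\in S}\delta_i+\varepsilon.\tag{4}$$

*Proof.* Let $a$ and $b$ differ only at $i$, with $a_i=1$. Then $\ln\big(P(a,y)/P(b,y)\big)$ is within $2\delta_i$ of $2\partial_iH(a,y)$. The latter equals $v\cdot\phi(y)$ for a vector $v$ with $\|v\|_1\le2\lambda$ and $v\cdot\mu=2\partial_iH^\mu(a)$. Apply Lemma 8 with $r=2\delta_i$, first to $(a,b,v)$ and then to $(b,a,-v)$. Since $\hat h(a)-\hat h(b)=2\partial_i\hat h(a)$, the first claim follows.

For the second claim, the coefficient of $a_S$ in any function $F$ is the uniform average of $a_{S\setminus\{i\}}\,\partial_iF(a)$. Apply this to $F=\hat h-H^\mu$. □

### Proof of Theorem 4

Take $t=2$ and $S=\{i,j\}$. The sum in (4) is then $A_{ij}$. Here $K=4$, $D\le n$ and $\gamma=\Theta(\varepsilon\kappa/\lambda')$, so the hypotheses of (a) imply those of Lemma 8. Part (b) follows from (a), the bound (1), and a union bound over pairs. □

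In the same way, for sets of size $O(s)$, the bounds (1) and (2) imply the hypotheses of Lemma 8 with failure probability $\rho\,n^{-O(s)}$, provided $D\le n^{O(s)}$. We use this in the next two proofs.

### Proof of Theorem 5

Fix a vertex $i$ and let $m=\min\{2k+2,\,n-1\}$. For each set $U$ of $m$ other vertices, apply Lemma 9 with $S=U\cup\{i\}$. As a function of $a\in\{-1,1\}^U$, the field $\partial_iH^\mu$ is $\sum_{j\in U}A_{ij}a_j$ plus a constant. So the vector $v=(A_{ij})_{j\ne i}$ satisfies

$$\Big|\sum_{j\in U}v_ja_j-\tfrac12\big(\partial_i\hat h(a)-\partial_i\hat h(-a)\big)\Big|\le\delta+\varepsilon\qquad\text{for all }U\text{ and }a,$$

where $\hat h$ is the output for $U\cup\{i\}$. Call any solution $v$ of these inequalities *consistent*.

On any $m$ coordinates, two consistent vectors have $\ell_1$ distance at most $2(\delta+\varepsilon)<(k+1)\alpha$. Hence they differ by at least $\alpha/2$ in at most $2k+1$ coordinates, and by at least $\alpha$ in at most $k$ coordinates.

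Find a consistent vector by linear programming. Threshold it at $\pm\alpha/2$ to get a sign pattern in $\{-,0,+\}^{n-1}$. This differs from the true sign pattern in at most $2k+1$ places.

For each pattern within that distance, solve the linear program again with the extra constraints $v_j\le-\alpha$, $v_j=0$ or $v_j\ge\alpha$, as the pattern dictates. At least one of these programs is feasible. Output the support of any solution. At each error, that solution differs from the truth by at least $\alpha$, so there are at most $k$ errors. □

### Proof of Theorem 7

Compute $\hat A_S$ for all $S$ with $2\le|S|\le t$. Output the union of the cliques on those $S$ with $|\hat A_S|>\alpha/2$.

If $S$ lies in no hyperedge, the sum in (4) is zero and $S$ is not selected. So no false edge is output. If $S$ is a maximal hyperedge, the sum is $A_S$ and $S$ is selected. Every edge lies in a maximal hyperedge, so every edge is output. □

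### Proof of Theorem 6

Fix $S=\{i,j\}$. Since $P$ is a $\delta$-perturbation, we may assume (3). For the analysis only, extend $P$ to the joint law of $x$ and the hidden field $b$. Extend each $Q_a$ to $Q_a(y,b)=\omega(a,y)P(a,y,b)/W_a$. The marginals on $y$ are unchanged, so (3) still holds.

The four distributions have the same support. On it,

$$\ln Q_a(y,b)=\chi(y,b)+\Delta_a(y)+a_ib_i+a_jb_j,\qquad\Delta_a(y)=H(a,y)-w_a(y)-\ln W_a,\tag{5}$$

where $\chi$ does not depend on $a$.

Let $\bar Q=\frac12(Q_{++}+Q_{--})$ and $u=\frac12\ln(Q_{++}/Q_{--})$. Then

$$Q_{++}=\bar Q\,(1+\tanh u),\qquad Q_{--}=\bar Q\,(1-\tanh u).$$

By (5), $u=f+b_i+b_j$, where $f=\frac12(\Delta_{++}-\Delta_{--})$. Up to an additive constant, $f$ is a linear combination of tests whose coefficients have $\ell_1$ norm at most $\Lambda+B$. So (3) gives

$$\mathrm E_{\bar Q}[f\tanh u]=\tfrac12\big(\mathrm E_{Q_{++}}f-\mathrm E_{Q_{--}}f\big)\le\varepsilon/3.$$

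Since $|b_i+b_j|\le2\delta$, it follows that $\mathrm E_{\bar Q}\big[(|u|-2\delta)\tanh|u|\big]\le\varepsilon/3$. Convexity of $\ln\cosh$ gives $\ln\cosh u\le\ln\cosh2\delta+(|u|-2\delta)\tanh|u|$. Therefore

$$\mathrm E_{\bar Q}\ln\cosh u\le\ln\cosh2\delta+\varepsilon/3.\tag{6}$$

We now evaluate $X=\mathrm E_{\bar Q}\sum_aa_ia_j\ln Q_a$ in two ways. First, since $Q_{++}Q_{--}=\bar Q^2/\cosh^2u$, inequality (6) gives

$$X=\mathrm{KL}(\bar Q\,\|\,Q_{+-})+\mathrm{KL}(\bar Q\,\|\,Q_{-+})-2\,\mathrm E_{\bar Q}\ln\cosh u\ \ge\ -2\ln\cosh2\delta-\tfrac23\varepsilon.$$

Second, $\chi$ and the hidden fields cancel from the alternating sum in (5), and $\sum_aa_ia_jH(a,y)=4A_{ij}$. By (3),

$$X\le4A_{ij}-4\hat A_{ij}+(4B+1)\xi\le4(A_{ij}-\hat A_{ij})+2\varepsilon.$$

Together these give $\hat A_{ij}-A_{ij}\le\frac12\ln\cosh2\delta+\varepsilon$. Exchanging the roles of the cells $\{++,--\}$ and $\{+-,-+\}$ gives the same bound on $A_{ij}-\hat A_{ij}$. □
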